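# Globally Optimal Static Nesting Control with Proportional Memoryless Upsell

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested booking limits follow from a backward recursion when refused passengers leave. When they may upsell, the recursion breaks down, and limits for many fare classes are usually set by heuristics or local search. We solve this problem for static itinerary-based nesting on a flight network in the following model. Seats are divisible, and independent class demands arrive from low to high. An independent random fraction of all requests refused in a class moves to the next class, and the upsell-adjusted fares are nondecreasing. For any number of classes and any demand distributions with finite means, the optimal revenue of an itinerary is concave in its seats. Under a further nondegeneracy condition, every stationary point of the network problem is globally optimal and is supported by flight bid prices. A simulation-based gradient method comes within ε of the optimum in time polynomial in the network size, 1/ε and the magnitudes of the data. We also bound the rounding loss for integer seats and binomial upsell. Examples show that concavity can fail without independence, the order of the adjusted fares, or memoryless upsell.

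Key words: network revenue management, capacity nesting, customer upsell, global optimality, simulation-based optimization

## 1 Introduction

An airline closes a cheap fare class for two reasons. It keeps seats for passengers who book later at higher fares, and it induces some refused passengers to pay more. For static booking limits, the first effect has had an exact theory with any number of classes since the early 1990s. The classical exact results on the second effect concern two classes.

Without upsell, the future does not depend on how many requests a closed class refused, so the limits can be found one at a time. With upsell, refused requests become demand for the next class. The best limit for a class then depends on the limits both before and after it, and expected revenue is not concave in the limits.

Pun, Klabjan, Karaesmen and Shebalov, cited below as Pun et al., pose the network version of this problem. They search locally for the limits within each itinerary and replace the estimated itinerary revenue by a concave function. Their method raises two questions. When can a local method find the best limits? When is the optimal revenue really concave?

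We answer both for *proportional memoryless upsell*. Seats are divisible, and a fraction of the requests refused in a class moves to the next class, whether or not those requests were refused before. This differs from the rule of Pun et al., which gives each passenger one upsell attempt. We assume independent demands in low-to-high order and nondecreasing adjusted fares (Assumption A1). Throughout, "optimal" means optimal among static itinerary-based nested policies.

In this model, we prove the following.

1. Under a nondegeneracy condition (Assumption A2), every stationary point is globally optimal, for any number of classes and any network. No log-concavity or failure-rate condition is needed.
2. The optimal revenue of an itinerary is concave in its allocation, even without A2. Under A2, flight bid prices decompose the network problem exactly.
3. Projected gradient steps on a slightly smoothed instance find an ε-optimal policy with high probability. The time is polynomial in the network size, 1/ε and the magnitudes of the data.
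4. For integer demands and binomial upsell, rounding down loses at most an explicit additive amount.
5. Concavity can fail with dependent demands, with adjusted fares out of order, or with one upsell attempt.

The main idea is that each booking limit puts one kink in the lost revenue. We show that stationarity forces the kink of every positive limit to be convex. The loss is therefore convex near every stationary point, apart from some limits that stay at zero. A connectedness argument then rules out stationary points with different revenues.

Section 2 reviews nesting control, and Section 3 introduces upsell. Section 4 proves the main results. Section 5 treats integer seats and the counterexamples, and Section 6 concludes.

### 1.1 Literature Review

Littlewood (1972) solves the two-class problem without upsell. Curry (1990), Wollmer (1992) and Brumelle and McGill (1993) extend the solution to many classes. Curry also uses the concavity of itinerary revenue to allocate seats over a network. We extend both steps to upsell.

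Pfeifer (1989) and Brumelle et al. (1990) derive two-class rules with upsell, and Şen and Zhang (1999) study proportional diversion in a newsvendor model. For more classes, Belobaba and Weatherford (1996) and Gallego et al. (2009) give heuristics. Talluri and van Ryzin (2004) solve a choice model with at most one arrival per period, using a policy that depends on time as well as on the remaining seats. Our adjusted fares are the slopes between their efficient sets, and coincide with the transformed fares of Fiig et al. (2010).

Van Ryzin and Vulcano (2008) optimize nested controls under customer choice by sample-path gradients in a continuous model. Their model is more general than ours, and their guarantee is convergence to stationary points. Our algorithm is of the same kind. What we add is the global guarantee.

Global guarantees for other truncation problems rest on hidden convexity; see Feng and Shanthikumar (2018), Chen et al. (2022) and Fatkhullin et al. (2024). In the booking applications of the last two papers, each limit truncates its own demand, without nesting or upsell. The exact optimality results of Bhandari and Russo (2024) concern policy classes that contain an optimal dynamic policy. Static limits need not contain one here, since they ignore the number of pending upsells.

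Deducing uniqueness from the fact that all critical points are strict local minima is a classical idea; see Mäkeläinen et al. (1981). We prove the constrained version that we need. We know of no earlier result showing that stationary nested limits are globally optimal with upsell, many classes and general demand distributions.

## 2 Overview of Nesting Control

Let $F$ be the set of flights and $I$ the set of itineraries. Let $I_f$ be the itineraries that use flight $f$, and $K_f$ its capacity. Every itinerary uses at least one flight. We drop the index $i$ when discussing one itinerary.

An itinerary has classes $c=1,\dots,n$ with fares $r_c$ and demands $D_c\ge0$. Classes are numbered *in order of arrival*, so class 1 is the lowest. The booking limit $b_c$ bounds the total sales in classes $1,\dots,c$. The allocation to the itinerary is $y=b_n$, and $y-b_c$ seats are protected from class $c$. Nested limits form the cone
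$$\mathcal N=\{\mathbf b:0\le b_1\le\dots\le b_n\}.$$
If $R_i(\mathbf b_i)$ is the expected revenue of itinerary $i$, the network problem is
$$\max_{\mathbf b\in\mathcal B}\sum_{i\in I}R_i(\mathbf b_i),\qquad \mathcal B=\Big\{\mathbf b:\ \mathbf b_i\in\mathcal N_i\text{ for }i\in I,\ \sum_{i\in I_f}y_i\le K_f\text{ for }f\in F\Big\}.\tag{1}$$
We write $V(y)=\max\{R(\mathbf b):\mathbf b\in\mathcal N,\ b_n=y\}$.

For minimizing a differentiable function $G$ over a convex set, a point $\mathbf b$ is *stationary* if $\langle\nabla G(\mathbf b),\mathbf b'-\mathbf b\rangle\ge0$ for every feasible $\mathbf b'$. Norms are Euclidean unless marked otherwise, and $\partial_c$ is the derivative in $b_c$.

## 3 Itinerary-based Nesting with Memoryless Upsell

A random fraction $P_c\in[0,1]$ of the requests refused in class $c$ asks for class $c+1$, and the rest leave. Let $p_c=\mathbb EP_c$ and $P_n=0$. Starting from $T_0=0$, define
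$$Y_c=T_{c-1}+D_c,\qquad Q_c=(Y_c-b_c)^+,\qquad T_c=g_c(Y_c),\tag{2}$$
where $g_c(v)=v-(1-P_c)(v-b_c)^+$. Here $Y_c$ counts the seats already sold plus the requests for class $c$. The refused requests are $Q_c$, and $T_c$ counts the seats sold plus the pending upsells.

For nested limits, class $c$ sells $D_c+P_{c-1}Q_{c-1}-Q_c$ seats, where the middle term is absent for $c=1$. Define the *adjusted fares*
$$a_c=\frac{r_c-p_cr_{c+1}}{1-p_c}\quad(c<n),\qquad a_n=r_n.$$

**Assumption A1.** *On each itinerary, $D_1,\dots,D_n,P_1,\dots,P_{n-1}$ are independent and have finite means. Also, $p_c<1$ for all $c$, $a_1\le\dots\le a_n$, and $a_n>0$.*

**Assumption A2.** *Each $D_c$ has unbounded support and a density at most $\gamma$. For $c<n$, we have $0<P_c<1$ almost surely and $a_c<a_{c+1}$.*

Adjusted fares may be negative, and different itineraries may be dependent. Taking expectations of the sales gives
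$$R(\mathbf b)=\sum_c r_c\mathbb ED_c-\Phi(\mathbf b),\qquad \Phi(\mathbf b)=\sum_ca_cz_c(\mathbf b),\qquad z_c=\mathbb E[(1-P_c)Q_c].\tag{3}$$
We minimize the *loss* $\Phi$. Put $\Lambda=\sum_c\mathbb ED_c$ and $\rho=\max_c|a_c|$. The quantity $z_c=\mathbb E(Y_c-T_c)$ is the expected demand that leaves at class $c$, so $\sum_cz_c\le\Lambda$ on $\mathcal N$.

The model also covers choice among all open fares. Let $O_1,\dots,O_n$ be offer sets. Under a choice model common to all periods, $O_c$ yields $q_c$ sales and revenue $h_c>0$ per shopper, where $q_1>\dots>q_n>0$. Period $c$ brings an independent volume $X_c$ of shoppers, with finite mean. An advance-purchase rule withdraws $O_c$ at the end of period $c$. In period $c$, the airline shows $O_k$ for the smallest $k\ge c$ such that total bookings are below $b_k$, and shows nothing if there is no such $k$.

**Proposition 1.** *(a) If fares increase strictly and $p_c=e^{-\beta(r_{c+1}-r_c)}$ with $\beta>0$, then the adjusted fares increase strictly.*

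*(b) The choice model above is an instance of (2). It satisfies A1 if the origin and the points $(q_c,h_c)$ lie on a concave curve. Under multinomial logit choice with strictly increasing fares and $O_c=\{c,\dots,n\}$, the adjusted fares increase strictly.*

*Proof.* Both parts follow by computing $a_c$. See Appendix A.1. □

## 4 Solution Methodology

### 4.1 Global Optimality on One Itinerary

Recursion (2) makes sense for all real limits and starting values. Let $W_c(t,\mathbf b)$ be the expected loss in classes $c,\dots,n$ when $T_{c-1}=t$. Then $W_{n+1}=0$, $\Phi(\mathbf b)=W_1(0,\mathbf b)$, and
$$W_c(t,\mathbf b)=\mathbb E\,w_c(t+D_c,\mathbf b),\qquad w_c(v,\mathbf b)=(1-p_c)a_c(v-b_c)^++\mathbb E\,W_{c+1}(g_c(v),\mathbf b).\tag{4}$$
Let $M_c(t)$ be the right derivative of $W_c$ in $t$, with $\mathbf b$ suppressed. It is the expected cost of one more booking on hand.

**Lemma 1.** *Under A1, we have $|M_c|\le\max_{j\ge c}|a_j|$ and $M_c(t)=\mathbb E\,m_c(t+D_c)$, where*
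$$m_c(v)=\begin{cases}M_{c+1}(v)&\text{if }v<b_c,\\ (1-p_c)a_c+\mathbb E[P_cM_{c+1}(g_c(v))]&\text{if }v\ge b_c.\end{cases}\tag{5}$$
*If A2 also holds, then $W_c$ is continuously differentiable, $\nabla\Phi$ is Lipschitz with constant $L=8\rho\gamma n^2$, and*
$$\partial_c\Phi=\mathbb E\big[(1-P_c)(M_{c+1}(T_c)-a_c)\,\mathbf 1\{Y_c>b_c\}\big].\tag{6}$$
*These statements do not use the order or the signs of the $a_c$.*

*Proof.* We differentiate along sample paths. See Appendix A.2. □

For the rest of this subsection, A1 and A2 hold. Call class $c$ *profitable* at $\mathbf b$ if
$$M_{c+1}(b_c)<a_c.$$
This says that the last seat offered to class $c$ is worth selling when no refused request is waiting. Class $n$ is always profitable.

**Lemma 2.** *If classes $k+1,\dots,n$ are profitable at $\mathbf b^*$, there is an open ball $B$ around $\mathbf b^*$ such that $W_{k+1}$ is jointly convex on $\mathbb R\times B$.*

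*Proof.* By continuity, these classes are profitable throughout some ball $B$. We use backward induction. Let $c>k$, and suppose $W_{c+1}$ is convex on $\mathbb R\times B$.

On either side of the hyperplane $v=b_c$, the map $g_c$ is linear in $(v,\mathbf b)$ for each value of $P_c$. Hence $w_c$ is convex on each closed side. Consider a line segment that crosses the hyperplane, oriented so that $v-b_c$ grows at rate $\tau>0$. By (4), the slope of $w_c$ along the segment jumps at the crossing by
$$\tau(1-p_c)\big(a_c-M_{c+1}(b_c)\big)>0.$$
Thus $w_c$ is convex along every segment in $\mathbb R\times B$. Averaging over $D_c$ shows that $W_c$ is convex. □

The next lemma allows several limits to be equal.

**Lemma 3.** *Let $\lambda\in\mathbb R$, and let $\mathbf b$ be stationary for $\Phi+\lambda b_n$ on $\mathcal N_K=\mathcal N\cap\{b_n\le K\}$. If $k$ is the highest unprofitable class, then $b_1=\dots=b_k=0$ and $\partial_c\Phi(\mathbf b)>0$ for all $c\le k$.*

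*Proof.* We have $k<n$. Put $\beta=b_k$. By Lemma 2, $M_{k+1}$ is nondecreasing, so $M_{k+1}\ge a_k$ on $[\beta,\infty)$.

By (5), $M_n(\infty)=a_n$ and $M_c(\infty)=(1-p_c)a_c+p_cM_{c+1}(\infty)$. Therefore $M_{k+1}(\infty)\ge a_{k+1}>a_k$. On the event $\{Y_k>\beta\}$, the variable $T_k=\beta+P_k(Y_k-\beta)$ is at least $\beta$ and is unbounded. The integrand in (6) is thus nonnegative, and is positive with positive probability. Hence $\partial_k\Phi>0$.

Let $j$ be the first class with $b_j=\beta$. Suppose that $j<c\le k$ and $M_{c+1}\ge a_c$ on $[\beta,\infty)$. Since $b_c=\beta$ and $D_c\ge0$, only the second branch of (5) applies when $t\ge\beta$. It gives
$$M_c\ge a_c>a_{c-1}\quad\text{on }[\beta,\infty).$$
As $b_{c-1}=\beta$, formula (6) yields $\partial_{c-1}\Phi>0$. By downward induction, $\partial_c\Phi>0$ for $j\le c\le k$.

If $\beta>0$, lowering $b_j$ alone is feasible, which contradicts stationarity. So $\beta=0$ and $j=1$. □

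**Theorem 1.** *Under A1 and A2, for every real $\lambda$, every stationary point of $\Phi(\mathbf b)+\lambda b_n$ on $\mathcal N$ is a global minimizer.*

*Proof.* Write $G=\Phi+\lambda b_n$, and let $\mathbf b^0$ be stationary. It suffices to show that $\mathbf b^0$ minimizes $G$ on $\mathcal N_K$ for every $K>b_n^0$. Let $H_k=\{\mathbf b:b_1=\dots=b_k=0\}$, with $H_0=\mathbb R^n$.

*Step 1: local structure.* By Lemmas 2 and 3, each stationary point of $G$ on $\mathcal N_K$ has an open ball $B$ around it and an index $k<n$ such that

- (i) $\partial_1G,\dots,\partial_kG$ exceed a positive constant on $B$;
- (ii) $G$ is convex on $B\cap H_k$.

Here $k=0$ if all classes are profitable. For (ii), note that on $H_k$ the distribution of $T_k$ is fixed, and $\Phi$ equals a constant plus $\mathbb EW_{k+1}(T_k,\mathbf b)$. The stationary points form a compact set, so finitely many of these balls cover it.

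Put $G_\delta=G+\delta\|\mathbf b-\mathbf b^0\|^2$. For all small $\delta>0$, property (i) holds for $G_\delta$ on each of these balls. For all small $\delta>0$, every stationary point of $G_\delta$ also lies in one of them. Otherwise a limit of such points, as $\delta\to0$, would be a stationary point of $G$ outside the open cover. Fix a $\delta$ this small.

*Step 2: every stationary point attracts its neighbors.* Let $L_\delta=L+2\delta$ and $\eta=2\delta/L_\delta^2\le1/L_\delta$. Define the continuous map
$$\Gamma(\mathbf b)=\operatorname{Proj}_{\mathcal N_K}\big(\mathbf b-\eta\nabla G_\delta(\mathbf b)\big).$$
Its fixed points are the stationary points of $G_\delta$. Let $\mathbf s$ be one, lying in a ball $B$ with index $k$. Then $\mathbf s\in H_k$, since otherwise (i) shows that lowering its first positive coordinate is a feasible descent direction.

For $\mathbf b$ near $\mathbf s$, the first $k$ coordinates of $\mathbf b-\eta\nabla G_\delta(\mathbf b)$ are negative. The projection sets them to zero, because zero is their best value and places no restriction on the other coordinates. So $\Gamma(\mathbf b)\in H_k$.

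On $H_k$ near $\mathbf s$, the map $\Gamma$ is therefore the projected gradient map of the restriction of $G_\delta$ to $H_k$. By (ii), this restriction is $2\delta$-strongly convex there. Projections are nonexpansive, so for such $\mathbf b$,
$$\|\Gamma(\mathbf b)-\mathbf s\|^2\le(1-4\delta\eta+\eta^2L_\delta^2)\|\mathbf b-\mathbf s\|^2=(1-2\delta\eta)\|\mathbf b-\mathbf s\|^2.$$
Hence every orbit of $\Gamma$ that comes close enough to $\mathbf s$ converges to $\mathbf s$. By continuity of $\Gamma$, the set of starting points whose orbits converge to $\mathbf s$ is open in $\mathcal N_K$.

*Step 3: connectedness.* Since $\eta\le1/L_\delta$,
$$G_\delta(\Gamma(\mathbf b))\le G_\delta(\mathbf b)-\|\Gamma(\mathbf b)-\mathbf b\|^2/(2\eta).$$
The steps of any orbit thus tend to zero, so its accumulation points are fixed points. By Step 2, every orbit converges to a fixed point. The open sets from Step 2 therefore partition the connected set $\mathcal N_K$, and $G_\delta$ has exactly one stationary point.

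Both $\mathbf b^0$ and the minimizer of $G_\delta$ are stationary, so they coincide. Thus $G(\mathbf b^0)\le G(\mathbf b)+\delta\|\mathbf b-\mathbf b^0\|^2$ on $\mathcal N_K$. Let $\delta\to0$. □

**Corollary 1.** *Under A1 and A2, limits $0<b_1<\dots<b_n=y$ attain $V(y)$ if and only if*
$$r_c-p_cr_{c+1}=\mathbb E\big[(1-P_c)M_{c+1}(T_c)\mid Y_c>b_c\big]\qquad\text{for all }c<n.\tag{7}$$

*Proof.* By (6), the equations say that $\partial_c\Phi=0$ for $c<n$, so they are necessary. For sufficiency, apply Theorem 1 with $\lambda=-\partial_n\Phi(\mathbf b)$. □

With two classes and a constant fraction $p$, (7) reads $r_1=pr_2+(1-p)r_2\,\mathbb P(Y_2>y\mid D_1>b_1)$. This is the proportional form of the rule of Brumelle et al. (1990).

### 4.2 Concavity and Bid Prices

From now on, $\Phi$ and $\Lambda$ may also denote sums over the network, and $\rho$ and $L$ maxima over it. Let $N$ be the total number of classes on all itineraries, and let $K=\max\{1,\max_fK_f\}$. Let $\sigma$ be the least of all the numbers $a_{c+1}-a_c$ and $a_n$, and let
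$$\kappa=\min_{i,c}\,(1-p_{ic})\,\mathbb P(D_{ic}>K).$$

**Lemma 4.** *Let $0<\theta<1/2$. Every instance satisfying A1 can be changed into one satisfying A1 and A2, with $\gamma=1/\theta$, $\sigma\ge\theta$ and $\kappa\ge\theta^2/(3K)$. At every choice of nested limits, the loss changes by at most $N^2(2\rho+1)(\Lambda+2)\theta$.*

*Proof.* We add a little noise to the demands and separate the adjusted fares. See Appendix A.3. □

**Theorem 2.** *(a) Under A1, the optimal itinerary revenue $V$ is concave on $[0,\infty)$.*

*(b) Under A1 and A2, every stationary point $\mathbf b$ of $\Phi$ on $\mathcal B$ solves (1). There are bid prices $\lambda_f\ge0$, zero on flights with unallocated seats, such that each $\mathbf b_i$ maximizes $R_i-\bar\lambda_iy_i$ over $\mathcal N_i$, where $\bar\lambda_i=\sum_{f:\,i\in I_f}\lambda_f$. If $y_i>0$, then $\bar\lambda_i=r_{in}\mathbb P(Y_{in}>y_i)$.*

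*Proof.* We begin with (b). The constraints are linear. By linear programming duality, stationarity gives multipliers $\lambda_f\ge0$, complementary to the capacity constraints, such that each $\mathbf b_i$ is stationary for $\Phi_i+\bar\lambda_iy_i$ on $\mathcal N_i$. By Theorem 1, it is a global minimizer. For any $\mathbf b'\in\mathcal B$,
$$\Phi(\mathbf b')-\Phi(\mathbf b)\ge\sum_i\bar\lambda_i(y_i-y_i')=\sum_f\lambda_f\Big(K_f-\sum_{i\in I_f}y_i'\Big)\ge0.$$
Now suppose $y>0$ on some itinerary. If $b_{n-1}=y$, then $M_n(b_{n-1})=a_n$, so class $n-1$ is unprofitable, contrary to Lemma 3. Hence $b_n$ can move in both directions, and (6) gives the formula for $\bar\lambda_i$.

For (a), first assume A2. Limits that attain $V(y)$ are stationary for $\Phi+\lambda b_n$ on $\mathcal N$, where $\lambda$ is a multiplier of the constraint $b_n=y$. Theorem 1 gives $V(y')\le V(y)+\lambda(y'-y)$ for all $y'\ge0$. So $V$ has a supporting line at every point and is concave. Without A2, Lemma 4 shows that the minimal loss is a uniform limit of convex functions of $y$. □

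### 4.3 The Algorithm

To turn Theorem 2 into a running time, we show that a nearly stationary point is exactly optimal for slightly different fares.

**Proposition 2.** *Under A1 and A2, suppose $\mathbf b$ is stationary for $\Phi+\langle\mathbf e,\cdot\rangle$ on $\mathcal B$, where $\|\mathbf e\|_1<\kappa\sigma/2$. Then*
$$\Phi(\mathbf b)-\min_{\mathcal B}\Phi\le2\Lambda\|\mathbf e\|_1/\kappa.$$

*Proof.* For a vector $\boldsymbol\alpha$, let $\Phi^\alpha=\sum\alpha_{ic}z_{ic}$. By Lemma 1, on each itinerary,
$$\partial_c\Phi^\alpha(\mathbf b)=\pi_c(u_c-\alpha_c),\qquad \pi_c=(1-p_c)\mathbb P(Y_c>b_c)\ge\kappa.$$
Here $u_c$ is a linear function of $\alpha_{c+1},\dots,\alpha_n$, with $|u_c|\le\max_{j>c}|\alpha_j|$ and $u_n=0$. Set $\alpha_c=u_c-e_c/\pi_c$ for $c=n,\dots,1$. Then $\nabla\Phi^\alpha(\mathbf b)=\mathbf e$ and $\|\boldsymbol\alpha\|_\infty\le\|\mathbf e\|_1/\kappa<\sigma/2$.

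The adjusted fares $\mathbf a+\boldsymbol\alpha$ still satisfy A1 and A2. By Theorem 2, $\mathbf b$ minimizes $\Phi+\Phi^\alpha$ on $\mathcal B$. Finally, $|\Phi^\alpha|\le\Lambda\|\boldsymbol\alpha\|_\infty$ on $\mathcal B$. □

**Algorithm 1** Projected gradient method for (1)

Require: an instance satisfying A1 and A2, and a tolerance $\varepsilon$.

1. Set $\xi=\kappa\min\{\sigma,\varepsilon/\Lambda\}/(20\sqrt N)$, and choose any $\mathbf b\in\mathcal B$.
2. Average sample gradients to obtain $\hat{\mathbf g}$ with $\|\hat{\mathbf g}-\nabla\Phi(\mathbf b)\|\le\xi$.
3. Set $\mathbf b^+=\operatorname{Proj}_{\mathcal B}(\mathbf b-\hat{\mathbf g}/L)$.
4. If $\|\mathbf b^+-\mathbf b\|\le4\xi/L$, return $\mathbf b^+$. Otherwise set $\mathbf b=\mathbf b^+$ and go to Line 2.

Each sample in Line 2 takes one forward pass through (2) and one backward pass through (8) in Appendix A.2. Line 3 is a convex quadratic program.

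**Theorem 3.** *Assume A1, and suppose the demands and upsell fractions can be sampled. For $\varepsilon,\delta\in(0,1)$, one can compute limits in $\mathcal B$ whose expected revenue is, with probability at least $1-\delta$, within $\varepsilon$ of the optimum of (1). The number of samples and operations is polynomial in $N$, $|F|$, $K$, $1/\varepsilon$, $\log(1/\delta)$ and given upper bounds on $\rho$ and $\Lambda$.*

*Proof.* We run Algorithm 1 on the instance of Lemma 4 and apply Proposition 2 to its output. See Appendix A.4. □

## 5 Special Cases

### 5.1 Integer Seats and Binomial Upsell

In the *binomial model*, demands and limits are integers, and each passenger refused in class $c$ upsells independently with probability $p_c$.

**Proposition 3.** *Assume A1 with $P_c=p_c$ and integer demands satisfying $\mathbb P(D_{ic}=d)\le\gamma_i$ for all $c$ and $d$. If $\mathbf b$ is within $\varepsilon$ of optimal for (1), then $\lfloor\mathbf b\rfloor\in\mathcal B$. In the binomial model, its expected revenue is within*
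$$\varepsilon+\sum_{i\in I}n_i\rho_i(2+10\gamma_i\Lambda_i)$$
*of that of the best integer limits in $\mathcal B$.*

*Proof.* The binomial noise has mean zero, so it acts only through the curvature of $W_c$. See Appendix A.5. □

For example, suppose each demand is Poisson with mean $kZ_{ic}$, where the $Z_{ic}$ are independent and have bounded densities and finite means. Then $\gamma_i=O(1/k)$ and $\Lambda_i=O(k)$, so the bound stays bounded as the market grows. With deterministic positive $Z_{ic}$, it is $O(\sqrt k)$.

### 5.2 Cases Outside the Model

**Proposition 4.** *The function $V$ can fail to be concave after any one of the following changes: (a) the adjusted fares are out of order; (b) passengers get one upsell attempt; (c) the class demands are dependent.*

*Proof.* (a) Take fares $(1,1,5)$, $P_1=0$ and $P_2=1/2$, so that $\mathbf a=(1,-3,5)$. Let $D_1$ be 0 or 4 with equal probabilities, and let $D_2=1$ and $D_3=0$.

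Suppose $b_2\le1$. The revenue is at most $b_2+\frac52(1-b_2)$ when $D_1=0$, and at most $b_2+\frac52$ otherwise. Its mean is at most $\frac52-\frac14b_2$, so $V(1)\le\frac52$. Closing the first two classes gives $V(\frac12)\ge\frac52$. The limits $b_1=b_2=4$ give $V(\frac92)\ge\frac{15}4$. No concave function satisfies these three inequalities.

(b) Change class 1 in (a) to have fare 0, demand 0 or 5, and $P_1=4/5$. Now $\mathbf a=(-4,-3,5)$ is increasing. As in Pun et al., upsold passengers are served first and leave if refused again. The same three inequalities hold, with $b_1=0$ and $b_2=4$ in the last.

(c) Take fares $(1,3)$ and no upsell. Let $(D_1,D_2)$ be $(1,1)$ or $(4,0)$ with equal probabilities. Then $V(1)\ge\frac32$ and $V(2)\ge3$. For $y=\frac32$, the revenue is linear between $b_1=0,\frac12,1,\frac32$, where it equals $\frac32,2,\frac74,2$. So $V(\frac32)=2<\frac94$. □

In (a) and (b) with $y=\frac92$, closing the first two classes is also a strict local optimum. It earns at most two thirds of the optimal revenue.

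## 6 Conclusion

With proportional memoryless upsell, independent demands and ordered adjusted fares, itinerary revenue is concave and near-optimal nested limits can be computed by local steps. Under nondegeneracy, first-order conditions are sufficient and bid prices decompose the network. These conclusions hold for any number of classes, although the backward recursion of the classical theory is lost.

Three questions are left open. 1) Can the binomial model be solved exactly in time polynomial in the numbers of classes and seats? 2) Do restrictions on the demand distributions restore Theorem 1 for one-attempt upsell? 3) Does the theorem survive cancellations between classes? The argument for equal limits in Lemma 3 does not cover that case.

## 7 Appendices

### A Proofs

#### A.1 Proposition 1

(a) With $\Delta=r_{c+1}-r_c$,
$$a_c=r_c-\frac{\Delta}{e^{\beta\Delta}-1}=r_{c+1}-\frac{\Delta}{1-e^{-\beta\Delta}}.$$
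Hence $r_c-1/\beta<a_c<r_{c+1}-1/\beta$ for $c<n$, while $a_n=r_n$.

(b) The index of the set shown never decreases over time. So $O_c$ is shown to the shoppers of periods $1,\dots,c$ who have not seen an earlier set, until bookings reach $b_c$. If these shoppers would buy $Q_c$ seats beyond the limit, then $Q_c/q_c$ of them remain. They generate demand $q_{c+1}Q_c/q_c$ under $O_{c+1}$.

This is (2) with $D_c=q_cX_c$, $P_c=q_{c+1}/q_c$ and $r_c=h_c/q_c$. With $q_{n+1}=h_{n+1}=0$,
$$a_c=\frac{h_c-h_{c+1}}{q_c-q_{c+1}},$$
which is nondecreasing in $c$ by concavity. For logit weights $u_j>0$, no-purchase weight $u_0>0$ and fares $f_j$, this slope equals $f_c-\sum_{j>c}u_j(f_j-f_c)/u_0$. It increases strictly in $c$. □

#### A.2 Lemma 1

Formula (5) and the bound on $M_c$ follow by backward induction. We take right derivatives in (4) and use dominated convergence.

Now fix a sample. The loss $\sum_{j\ge c}a_j(1-P_j)Q_j$ is continuous and piecewise linear in $(t,\mathbf b)$. Each piece corresponds to a set of closed classes $\{j:Y_j>b_j\}$. Put $\mu_{n+1}=0$ and
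$$(\mu_j,\nu_j)=\begin{cases}\big((1-P_j)a_j+P_j\mu_{j+1},\ (1-P_j)(\mu_{j+1}-a_j)\big)&\text{if }j\text{ is closed},\\(\mu_{j+1},\ 0)&\text{otherwise.}\end{cases}\tag{8}$$
The slope in $t$ is $\mu_c$, and the slope in $b_j$ is $\nu_j$ for $j\ge c$. We have $|\mu_j|\le\rho$ and $|\nu_j|\le2\rho$. In particular, $\Phi$ is $2\rho$-Lipschitz in each limit, even without A2.

Under A2, each $Y_j$ has density at most $\gamma$. So almost surely no $Y_j$ equals $b_j$, and we may differentiate under the expectation. Conditioning on the first $c$ classes gives (6).

A change in $(t,\mathbf b)$ of $\ell_1$-size $h$ changes each $Y_j-b_j$ by at most $h$. It therefore changes the set of closed classes with probability at most $2n\gamma h$. Each partial derivative then changes by at most $8\rho n\gamma h$. This proves continuity of the derivatives and the stated value of $L$. □

#### A.3 Lemma 4

Replace $a_c$ by $a_c+c\theta$, and define the new loss by (3). For $c<n$, replace $P_c$ by $\theta+(1-2\theta)P_c$. Add $\theta U_c+KB_cE_c$ to $D_c$. Here $U_c$ is uniform on $[0,1]$, $B_c$ is Bernoulli with mean $\theta/K$, and $E_c$ is standard exponential, all independent. Assumptions A1 and A2 and the bounds on $\gamma$, $\sigma$ and $\kappa$ follow directly.

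The added demand has mean at most $2\theta$. The maps $g_c$ are 1-Lipschitz, each $P_c$ changes by at most $\theta$, and $\mathbb EQ_c\le\Lambda$. By induction, each $Y_c$ and $T_c$ changes by at most $N(\Lambda+2)\theta$ in mean absolute value. Each $z_c=\mathbb E(Y_c-T_c)$ changes by at most twice that. The loss thus changes by at most
$$2N^2\rho(\Lambda+2)\theta+N\theta(\Lambda+2N\theta)\le N^2(2\rho+1)(\Lambda+2)\theta.\qquad\square$$

#### A.4 Theorem 3

First consider Algorithm 1 under A2, with every estimate in Line 2 accurate. Put $\boldsymbol\Delta=\mathbf b^+-\mathbf b$. The projection satisfies
$$\langle\hat{\mathbf g}+L\boldsymbol\Delta,\ \mathbf b'-\mathbf b^+\rangle\ge0\quad\text{for all }\mathbf b'\in\mathcal B.\tag{9}$$
Taking $\mathbf b'=\mathbf b$ and using the Lipschitz gradient gives
$$\Phi(\mathbf b^+)\le\Phi(\mathbf b)-\tfrac L2\|\boldsymbol\Delta\|^2+\xi\|\boldsymbol\Delta\|.$$
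Every iteration that does not stop lowers $\Phi$ by at least $4\xi^2/L$. Since $|\Phi|\le\rho\Lambda$, there are at most $J=1+\rho\Lambda L/(2\xi^2)$ iterations.

By (9), the output is stationary for $\Phi+\langle\mathbf e,\cdot\rangle$, where $\mathbf e=\hat{\mathbf g}+L\boldsymbol\Delta-\nabla\Phi(\mathbf b^+)$. We have $\|\mathbf e\|\le\xi+2L\|\boldsymbol\Delta\|\le9\xi$, so $\|\mathbf e\|_1\le\frac9{20}\kappa\min\{\sigma,\varepsilon/\Lambda\}$. By Proposition 2, the output is within $\varepsilon$ of optimal.

The sample gradients (8) are unbiased, and their entries are bounded by $2\rho$. By Hoeffding's inequality, $O(1+N\rho^2\xi^{-2}\log(2NJ/\delta))$ fresh samples per iteration make all estimates accurate with probability at least $1-\delta$. The argument remains valid when $\rho,\Lambda,L$ are replaced by upper bounds and $\kappa,\sigma$ by positive lower bounds.

Under A1 alone, apply Lemma 4 with $\theta=\varepsilon/[4N^2(2\rho+1)(\Lambda+2)]$, and run the algorithm with tolerance $\varepsilon/2$. The two losses differ uniformly by at most $\varepsilon/4$, so the total error is at most $\varepsilon$. The quantities $L$, $1/\kappa$ and $1/\sigma$ are polynomially bounded, and hence so is the work. □

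#### A.5 Proposition 3

Fix one itinerary and integer limits, and mark the binomial model by a tilde. Identity (3) holds there with $\tilde\Phi=\sum_c(1-p_c)a_c\mathbb E\tilde Q_c$.

We have $\tilde T_c=g_c(\tilde Y_c)+\zeta_c$, where $\zeta_c$ is a centered binomial variable given $\tilde Y_c$. Its conditional variance is $p_c(1-p_c)\tilde Q_c$, and its conditional mean absolute value is at most twice that. Telescoping (4) gives
$$\tilde\Phi-\Phi=\sum_{c<n}\mathbb E\big[W_{c+1}(g_c(\tilde Y_c)+\zeta_c)-W_{c+1}(g_c(\tilde Y_c))\big].$$

By (5), the total variation of $m_c$ exceeds that of $M_{c+1}$ by at most $2\rho$. Averaging does not increase total variation, so each $m_c$ has total variation at most $2n\rho$. A demand falls in an interval of length $|s|$ with probability at most $\gamma(|s|+1)$. Therefore
$$|M_c(t+s)-M_c(t)|\le2n\rho\gamma(|s|+1).$$
Integrate this from $0$ to $\zeta_c$. The linear term has mean zero, so
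$$|\tilde\Phi-\Phi|\le2n\rho\gamma\sum_c\mathbb E\big[\tfrac12\zeta_c^2+|\zeta_c|\big]\le5n\rho\gamma\sum_c(1-p_c)\mathbb E\tilde Q_c\le5n\rho\gamma\Lambda.$$
The last step holds because each passenger leaves at most once.

Rounding down preserves nesting and the flight capacities, and changes $\Phi$ by at most $2n\rho$. Apply the last display to $\lfloor\mathbf b\rfloor$ and to the best integer limits, and sum over itineraries. □

## References

Belobaba, P. P. and Weatherford, L. R. (1996). Comparing decision rules that incorporate customer diversion in perishable asset revenue management situations. *Decision Sciences*, 27(2):343–363.

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5):1906–1927.

Brumelle, S. L. and McGill, J. I. (1993). Airline seat allocation with multiple nested fare classes. *Operations Research*, 41(1):127–137.

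Brumelle, S. L., McGill, J. I., Oum, T. H., Sawaki, K., and Tretheway, M. W. (1990). Allocation of airline seats between stochastically dependent demands. *Transportation Science*, 24(3):183–192.

Chen, X., He, N., Hu, Y., and Ye, Z. (2022). Efficient algorithms for a class of stochastic hidden convex optimization and its applications in network revenue management. arXiv:2205.01774.

Curry, R. E. (1990). Optimal airline seat allocation with fare classes nested by origins and destinations. *Transportation Science*, 24(3):193–204.

Fatkhullin, I., He, N., and Hu, Y. (2024). Stochastic optimization under hidden convexity. arXiv:2401.00108.

Feng, Q. and Shanthikumar, J. G. (2018). Supply and demand functions in inventory models. *Operations Research*, 66(1):77–91.

Fiig, T., Isler, K., Hopperstad, C., and Belobaba, P. P. (2010). Optimization of mixed fare structures: Theory and applications. *Journal of Revenue and Pricing Management*, 9(1/2).

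Gallego, G., Li, L., and Ratliff, R. (2009). Choice-based EMSR methods for single-leg revenue management with demand dependencies. *Journal of Revenue and Pricing Management*, 8(2/3):207–240.

Littlewood, K. (1972). Forecasting and control of passenger bookings. *AGIFORS Symposium Proceedings*, 12.

Mäkeläinen, T., Schmidt, K., and Styan, G. P. H. (1981). On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. *Annals of Statistics*, 9(4):758–767.

Pfeifer, P. E. (1989). The airline discount fare allocation problem. *Decision Sciences*, 20(1):149–157.

Pun, C. S., Klabjan, D., Karaesmen, F., and Shebalov, S. Itinerary-based nesting control with upsell. Manuscript.

Şen, A. and Zhang, A. X. (1999). The newsboy problem with multiple demand classes. *IIE Transactions*, 31(5):431–444.

Talluri, K. and van Ryzin, G. (2004). Revenue management under a general discrete choice model of consumer behavior. *Management Science*, 50(1):15–33.

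van Ryzin, G. and Vulcano, G. (2008). Computing virtual nesting controls for network revenue management under customer choice behavior. *Manufacturing & Service Operations Management*, 10(3):448–467.

Wollmer, R. D. (1992). An airline seat management model for a single leg route when lower fare classes book first. *Operations Research*, 40(1):26–37.
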